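# The Number of Peaks of Out-of-Distribution Learning Curves in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Under distribution shift, more data can make kernel regression worse and then better again. We ask how often this can happen, by counting the peaks of fixed relative height in the dataset-averaged test error over the first $n$ sample sizes. The kernel and target are bounded, and the ridge and label noise are fixed and positive. For all training and test distributions there are $O(\log^{5/2}n)$ peaks. If the ridge leverage scores at sample size $P$ are uniformly $o(1/\log P)$, there are at most $(\frac1{4\pi^2}+o(1))\log^2n$, and this constant is optimal. Under the same condition, matched distributions allow only $O(\log n)$ peaks. The two-layer ReLU neural tangent kernel on any sphere attains the order $\log^2n$, with a constructed target and a point-mass test distribution. Without the leverage condition, and for ridge at most one, we construct a curve with almost twice the number of peaks allowed above. The replica formula of Canatar, Bordelon and Pehlevan cannot match this curve within constant factors, for any summable spectrum, target, overlap matrix, and positive ridge and noise. Our proofs use no Gaussian or replica approximation.

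## 1 Introduction

A learning curve records test error against the number of training examples. Such curves need not decrease [2, 3], and for kernel regression they can have several peaks [4, 5, 6]. These peaks are usually explained by variance, which rises when a new group of kernel eigenfunctions begins to be fitted.

Canatar, Bordelon and Pehlevan [1] used the replica method to predict the learning curve for an arbitrary kernel when the training and test distributions differ. Their formula is a sum of bias and variance. In its derivation (SI.1 of [1]) they describe the bias as decreasing and attribute all non-monotonicity to the variance. That holds for a diagonal overlap matrix. In general, errors in different eigenfunctions can cancel on the test distribution at one sample size and reinforce each other at another.

In this paper we determine how many peaks this interference can create. We first show that positive ridge and positive label noise limit every bounded problem to polylogarithmically many peaks. Under a condition on leverage scores we find the exact asymptotic maximum, $\log^2 n/(4\pi^2)$. Earlier work constructs or locates peaks in particular models. To our knowledge, no general upper bound on their number was known, nor a fixed problem with positive ridge and noise that has more than order $\log n$ of them.

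The count also limits how far the formula of [1] can be extended. Curves produced by the formula obey the same bound for sufficiently high peaks, while some true learning curves exceed it. For those problems, no adjustment of the formula's parameters, with ridge and noise kept positive, can repair it. Proofs are in the Supplemental Information (SI).

## 2 Counting the Peaks of the OOD Generalization Error

### 2.1 Problem setup

Inputs $x_1,\dots,x_P$ are drawn independently from $p$. Labels are $y_i=\bar f(x_i)+\epsilon_i$, where the noise is i.i.d., independent of the inputs, and has mean zero and variance $\varepsilon^2$. For a measurable kernel $K$ with separable reproducing kernel Hilbert space $\mathcal H$, and a test distribution $\tilde p$, let

$$
\hat f_P=\arg\min_{f\in\mathcal H}\sum_{i=1}^P(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2,
\qquad E_g(P)=\mathbb E\int(\hat f_P-\bar f)^2\,d\tilde p .
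$$

Unless stated otherwise, we assume

$$
K(x,x)\le1,\qquad|\bar f|\le1,\qquad\lambda>0\text{ and }\varepsilon>0\text{ do not depend on }P. \tag{1}
$$

The target need not belong to $\mathcal H$. Logarithms are natural.

For $R>1$, the number of **$R$-peaks** $\mathcal N_R(n)$ is the largest $m$ for which there are integers $1\le P_0<\dots<P_{2m}\le n$ with

$$
E_g(P_{2j-1})>R\max\{E_g(P_{2j-2}),E_g(P_{2j})\},\qquad j=1,\dots,m .
$$

Double descent corresponds to one peak.

As in [1], $\eta_\rho$ and $\phi_\rho$ are the kernel eigenvalues and orthonormal eigenfunctions under $p$, and $\mathscr O_{\rho\rho'}=\int\phi_\rho\phi_{\rho'}\,d\tilde p$ is the overlap matrix. The largest ridge leverage score is

$$
\ell(P)=\operatorname*{ess\,sup}_{x\sim p}\sum_\rho\frac{\eta_\rho\phi_\rho(x)^2}{\lambda+P\eta_\rho}.
$$

Some of our results assume

$$
\ell(P)\log P\to0 . \tag{L}
$$

This condition involves neither the target nor the test distribution.

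### 2.2 Overview of the proof

The expectation of a product of $k$ sums over the training set is a polynomial of degree at most $k$ in $P$. A polynomial approximation to the matrix inverse in $\hat f_P$ therefore gives a polynomial approximation to the learning curve. Label noise bounds the error from below, so the approximation has small relative error on every test distribution. A polynomial of low degree has few peaks.

Under (L), the curve is close to a function of $\log P$ that is holomorphic in the strip $|\operatorname{Im}\log P|<\pi$. Wherever peaks occur, this function exceeds the noise variance by a factor of at most $P^{1+o(1)}$. Counting the zeros of its derivative gives at most about $\log P/(2\pi^2)$ peaks per unit of $\log P$. For the converse, we build a target whose bias oscillates at almost this rate.

### 2.3 Main result

**Proposition 1.** *Assume (1), and fix $R>1$.*

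*(a) There is a constant $C$, depending only on $\lambda,\varepsilon,R$, such that for every kernel, target, training distribution and test distribution,*

$$
\mathcal N_R(n)\le C\log^{5/2}n\qquad(n\ge2).
$$

*(b) If (L) holds, then, uniformly over targets and test distributions,*

$$
\mathcal N_R(n)\le\Big(\frac1{4\pi^2}+o(1)\Big)\log^2n .
$$

*(c) For all $\lambda,\varepsilon>0$ and $c<1/(4\pi^2)$, there is a single problem satisfying (1) and (L) for which $\mathcal N_R(n)\ge c\log^2n$ for every $R$ and all sufficiently large $n$.*

*Remark 1.* Part (a) is independent of the input dimension. It therefore applies to high-dimensional multiple descent whenever (1) holds.

*Remark 2.* Suppose $\|K(\cdot,x)-K(\cdot,x')\|_{\mathcal H}\le C|x-x'|^h$ with $h>0$, and each ball of radius $r\le1$ centered in the support of $p$ has mass at least $cr^D$. Splitting $K(\cdot,x)$ into its average over such a ball and a remainder gives $\ell(P)\le C(r^{2h}+1/(Pr^D))$. Thus (L) holds for the usual kernels on regular data of fixed dimension.

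*Remark 3.* The peaks in (c) come from the bias. Their heights relative to the neighboring valleys grow as a power of $P$, although the error itself tends to zero.

## 3 Applications to Rotation Invariant Kernels

Let $p$ be uniform on the sphere $\mathbb S^d$, $d\ge1$. Let $K$ be a continuous dot-product kernel with eigenvalue $\eta_k$ on harmonics of degree $k$. We consider two types of spectrum, each with an exponent $\alpha$.

1. **Power law.** For some $b\ge d+1$ and $c>0$, $\eta_k=O(k^{-b})$, and $\eta_k=ck^{-b}(1+O(1/k))$ for even $k$. Put $\alpha=1-d/b$.
2. **Stretched exponential.** Here $d=1$ and $\eta_k=c\exp(-k^{1/3})$. Put $\alpha=1$.

The first type includes the spherical Matérn kernels, $\eta_k\propto(1+k(k+d-1))^{-\nu-d/2}$ with $\nu\ge1/2$. It also includes the two-layer ReLU neural tangent kernel, with $b=d+1$, by Stirling's formula applied to the Gamma-function expressions for its eigenvalues [18, 19].

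For these kernels, the shape of the curve at a test point can be prescribed.

**Proposition 2.** *Let $K$ be of either type, with $K(x,x)\le1$, and fix $\lambda,\varepsilon>0$ and $x_0\in\mathbb S^d$. Then (L) holds. Let $W$ be holomorphic near the strip $|\operatorname{Im}u|\le\pi$, real on the real axis, and bounded in the strip by $Ce^{-\delta|\operatorname{Re}u|}$ for some $\delta>0$. There are $c_0>0$ and a continuous target with $|\bar f|\le1$ such that*

$$
\mathbb E\big[\big(\bar f(x_0)-\hat f_P(x_0)-c_0W(\log P)\big)^2\big]\le P^{-\alpha+o(1)}. \tag{2}
$$

*For every $c<\alpha/(4\pi^2)$, one such target, tested at $x_0$, has $\mathcal N_R(n)\ge c\log^2n$ for every $R$ and all sufficiently large $n$.*

The last statement uses

$$
W(u)=\frac{\sin(\omega u^2)}{\cosh(u/4)^{4\beta}} . \tag{3}
$$

This function decays in the strip when $\beta>2\pi\omega$. Its amplitude $P^{-\beta}$ exceeds the fluctuations in (2) when $\beta<\alpha/2$. Its square has about $(\omega/\pi)\log^2n$ peaks before $P=n$.

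Together with Proposition 1(b), this shows that the maximal number of peaks is $\Theta(\log^2n)$ for each of these kernels. The second type proves Proposition 1(c). For any fixed $n$, continuity allows the point mass to be replaced by the uniform distribution on a small cap.

## 4 Orthogonal Features: A Solvable Model Beyond the Replica Formula

In bias-variance form, the prediction of [1] is

$$
E_{\rm rep}(P)=\Big\|\bar f-\sum_\rho\frac{P\eta_\rho}{P\eta_\rho+\kappa}\bar a_\rho\phi_\rho\Big\|_{\tilde p}^2
+\frac{\gamma'}{1-\gamma}\Big(\varepsilon^2+\sum_\rho\frac{\kappa^2\bar a_\rho^2}{(P\eta_\rho+\kappa)^2}\Big), \tag{4}
$$

$$
\kappa=\lambda+\sum_\rho\frac{\kappa\eta_\rho}{P\eta_\rho+\kappa},\qquad
\gamma=\sum_\rho\frac{P\eta_\rho^2}{(P\eta_\rho+\kappa)^2},\qquad
\gamma'=\sum_\rho\frac{\mathscr O_{\rho\rho}P\eta_\rho^2}{(P\eta_\rho+\kappa)^2}.
$$

Here $\bar a_\rho$ are the target's coefficients under $p$. The derivation uses a Gaussian approximation and, formally, a thermodynamic limit. Where these are inaccurate, one might hope that (4) still holds with effective parameters.

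Call (4) a **replica curve** for any choice of $\lambda,\varepsilon>0$, summable $\eta_\rho\ge0$, square-summable $\bar a_\rho$, and functions $\bar f,\phi_\rho$ in any real $L^2$ space, with Gram matrix $\mathscr O$ satisfying $\sum_\rho\mathscr O_{\rho\rho}\eta_\rho^2<\infty$. These parameters need not be related to the actual problem.

Now train on the positive integers with probabilities $p_i\propto i^{-b}$, where $1<b<2$, using orthogonal features $\sqrt\lambda\,e_i$ and target $\bar f(i)=1$. Add a test point $0$ with feature $\sqrt\lambda\sum_iu_ie_i$ and target $\sum_iu_i$, where $\sum_i|u_i|\le1$. Solving the regression coordinate by coordinate gives

$$
\mathbb E[\bar f(0)-\hat f_P(0)]=\sum_iu_i\frac{1-(1-p_i)^{P+1}}{(P+1)p_i}. \tag{5}
$$

The exponentials in (5) can be combined to oscillate twice as fast as the rational functions in (4).

**Proposition 3.** *Let $0<\lambda\le1$, $\varepsilon>0$ and $\frac1{4\pi^2}<c<\frac1{2\pi^2}$. There are $b$ and $(u_i)$ for which this problem satisfies (1) and has $\mathcal N_R(n)\ge c\log^2n$ for every $R$ and all sufficiently large $n$. Moreover, there is $\delta>0$ such that every replica curve satisfies*

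$$
\max\Big\{\frac{E_g(P)}{E_{\rm rep}(P)},\frac{E_{\rm rep}(P)}{E_g(P)}\Big\}\ge P^\delta
\quad\text{for infinitely many }P .
$$

In particular, (L) cannot be dropped from Proposition 1(b).

## 5 Further Results

Two further results, proved in SI.6, isolate the roles of shift and noise. The first shows that order $\log^2n$ requires a severe shift when (L) holds.

**Proposition 4.** *Assume (1), (L), and $\chi^{-1}\le d\tilde p/dp\le\chi$ for a constant $\chi$. Then $\mathcal N_R(n)=O(\log n)$. For each $R$, this order is attained by a problem with $\tilde p=p$.*

The second shows that ridge alone does not limit the number of peaks.

**Proposition 5.** *Let $\varepsilon=0$. For every $\lambda>0$, $R>1$ and $n$, there is a problem on a finite set, with $K(x,x)=1$ and $|\bar f|\le1$, such that $\mathcal N_R(n)=\lfloor(n-1)/2\rfloor$. This is the largest value the definition allows.*

## 6 Discussion

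The closest earlier results are constructions of multiple descent. Chen, Min, Belkin and Karbasi [9] prescribe the ascents and descents of ridgeless regression as the number of features grows. Peaks in the sample size arise from separated groups of eigenvalues [4, 5, 6], and sharp asymptotics are available for high-dimensional inner-product kernels [7, 8]. Our examples keep the problem fixed and need no spectral gaps. Optimal tuning of the ridge removes non-monotonicity in isotropic models [10], and under distribution shift in proportional asymptotics [11]. We keep the ridge fixed, as in the learning curves of [1].

The in-distribution version of (4) has been proved under concentration assumptions [12], and it can fail on low-dimensional data [13]. Those results compare the error with the formula at the problem's own parameters. Proposition 3 rules out all replica curves at once.

Several of our tools are classical. Averaging a multivariate polynomial to obtain a univariate one is the symmetrization of Minsky and Papert [14]. We also use Chebyshev acceleration, matrix concentration [15, 16], and Blaschke products. The factor two between Sections 3 and 4 reflects the different conditioning of Stieltjes and Laplace inversion; for the Laplace transform, see McWhirter and Pike [17].

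The results have limitations. First, without (L), a factor $\sqrt{\log n}$ separates our upper and lower bounds. Second, the examples use specially built targets or test points and are asymptotic, so they do not show that many peaks are common in practice. Third, we do not treat zero ridge or a ridge that varies with $P$.

## References

[1] A. Canatar, B. Bordelon, C. Pehlevan. Out-of-distribution generalization in kernel regression. NeurIPS, 2021. arXiv:2106.02261.

[2] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias-variance trade-off. PNAS, 2019.

[3] M. Loog, T. Viering, A. Mey. Minimizers of the empirical risk and risk monotonicity. NeurIPS, 2019.

[4] T. Liang, A. Rakhlin, X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. COLT, 2020.

[5] A. Canatar, B. Bordelon, C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. Nature Communications, 2021.

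[6] G. Mel, S. Ganguli. A theory of high dimensional regression with arbitrary correlations between input features and target functions. ICML, 2021.

[7] H. Hu, Y. M. Lu. Sharp asymptotics of kernel ridge regression beyond the linear regime. arXiv:2205.06798.

[8] L. Rizzi, A. Wortsman Zurich, B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.

[9] L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. NeurIPS, 2021.

[10] P. Nakkiran, P. Venkat, S. Kakade, T. Ma. Optimal regularization can mitigate double descent. ICLR, 2021.

[11] P. Patil, J.-H. Du, R. J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. ICML, 2024.

[12] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

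[13] U. M. Tomasini, A. Sclocchi, M. Wyart. Failure and success of the spectral bias prediction for Laplace kernel ridge regression: the case of low-dimensional data. ICML, 2022.

[14] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[16] M. Rudelson. Random vectors in the isotropic position. Journal of Functional Analysis, 1999.

[17] J. G. McWhirter, E. R. Pike. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. Journal of Physics A, 1978.

[18] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[19] A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.

---

# Supplemental Information

## SI.1 The Bound for All Distributions

### Notation

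Write $\psi(x)=K(\cdot,x)$, $\psi_i=\psi(x_i)$, and

$$
\Sigma=\mathbb E_p\psi\psi^\top,\qquad S_P=\sum_{i\le P}\psi_i\psi_i^\top,\qquad
G_P=(\lambda+S_P)^{-1},\qquad\hat w_P=G_P\sum_{i\le P}y_i\psi_i .
$$

Let $A:\mathcal H\to L^2(\tilde p)$ be the inclusion, so that $E_g(P)=\mathbb E\|A\hat w_P-\bar f\|^2$. Put $\tau_0=\mathbb E_p\|A\psi\|^2$. If $\tau_0=0$ the curve is constant, so assume $\tau_0>0$. In this section, constants $c,C$ depend only on $\lambda,\varepsilon,R$.

Label noise contributes $V(P)=\varepsilon^2\,\mathbb E\sum_{i\le P}\|AG_P\psi_i\|^2$ to the error. Since $G_PS_PG_P\succeq S_P/(\lambda+P)^2$,

$$
E_g(P)\ge V(P)\ge c\tau_0/P . \tag{S1}
$$

A peak *lies in* an interval if its three sample sizes do. If $[1,n]$ is cut into $J$ intervals, at most $J$ peaks fail to lie in one of them.

We use two inequalities for $D\times D$ matrices from [15].

- **(T1)** If independent positive semidefinite matrices have norm at most $1/s$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability at most $De^{-s/8}$.
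- **(T2)** For fixed symmetric $X_i$ and independent uniform signs, $\Pr(\|\sum_i\pm X_i\|\ge x)\le2D\exp(-x^2/(2\|\sum_iX_i^2\|))$.

### Proof of Proposition 1(a)

Fix a large integer $Q$, draw $2Q$ examples, and let $Q\le P\le2Q$. Put $U=\sum_{i\le2Q}\|A\psi_i\|^2$ and $Y=\sum_{i\le2Q}y_i^2$. Given the inputs, $Y$ has mean at most $CQ$.

The coefficient vector of $\hat w_P$ in the representer theorem has norm at most $\sqrt Y/\lambda$, so $\|A\hat w_P\|^2\le UY/\lambda^2$. Comparing the training objective with that of zero gives $\|\hat w_P\|^2\le Y/\lambda$. By (S1) and the triangle inequality,

$$
\mathbb E[UY]+\|\bar f\|^2\le CQ^3E_g(P). \tag{S2}
$$

**An event that does not depend on $P$.** Let $s=80\log Q$. Condition on the unordered pairs $\{x_i,x_{Q+i}\}$. Then $S_Q$ is a sum of independent terms and has mean $S_{2Q}/2$. On the span of the features, apply (T1) to $S_Q+s$ whitened by $S_{2Q}/2+s$, splitting the deterministic term into $\lceil s\rceil$ equal pieces. This gives $S_{2Q}\preceq4S_Q+2s$ except with probability $2Q^{-9}$.

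Resampling one input changes $S_{2Q}-4S_Q$ by at most $3$ in norm. Hence

$$
\Omega=\{S_{2Q}\preceq4S_Q+2s+3\}
$$

satisfies $\Pr(\Omega^c\mid x_i)\le2Q^{-9}$ for each $i$. In particular $\mathbb E[1_{\Omega^c}U]\le4Q^{-8}\tau_0$. By (S1) and (S2),

$$
\mathbb E\big[1_{\Omega^c}\|A\hat w_P-\bar f\|^2\big]\le CQ^{-6}E_g(P). \tag{S3}
$$

**Approximating the inverse.** Let $M_P=I+G_Q(S_P-S_Q)$. On $\Omega$, the self-adjoint operator $G_Q^{-1/2}M_PG_Q^{1/2}$ has spectrum in $[1,k]$, where $k=\max\{4,1+(2s+3)/\lambda\}$.

A rescaled Chebyshev polynomial $r$ of degree $m=\lceil5\sqrt k\log Q\rceil$ satisfies $r(0)=1$ and $|r|\le2e^{-2m/\sqrt k}\le2Q^{-10}$ on $[1,k]$. Define a polynomial $q$ of degree $m$ by $1-xq(x)=(1-x)r(x)$, and set

$$
\tilde w_P=q(M_P)G_Q\sum_{i\le P}y_i\psi_i .
$$

Then $\hat w_P-\tilde w_P=(I-M_P)r(M_P)\hat w_P$, and $\|r(M_P)\|\le CQ^{1/2-10}$ on $\Omega$.

Both $\|AS_Q\|$ and $\|A(S_P-S_Q)\|$ are at most $\sqrt{QU}$. Using $\lambda G_Q=I-S_QG_Q$, we get $\|A(I-M_P)\|\le CQ^{3/2}\sqrt U$. Thus $\|A(\hat w_P-\tilde w_P)\|^2\le CQ^{-16}UY$ on $\Omega$. With (S2) and (S3),

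$$
F(P):=\mathbb E\big[1_\Omega\|A\tilde w_P-\bar f\|^2\big]=(1+O(Q^{-6}))E_g(P).
$$

**Symmetrization.** Expand $F(P)$ into sums over tuples of at most $2m+2$ indices in $(Q,P]$. The event $\Omega$ is invariant under permutations of the last $Q$ examples. The expectation of each term therefore depends only on which of its indices coincide. A pattern with $j$ distinct indices occurs $(P-Q)(P-Q-1)\cdots(P-Q-j+1)$ times. So $F$ is a polynomial of degree at most $2m+2$.

For large $Q$, every $R$-peak of $E_g$ in $[Q,2Q]$ forces a separate local maximum of $F$. There are at most $m+1\le C\log^{3/2}Q$ of them. Summing over dyadic intervals proves (a). ∎

## SI.2 Counting Peaks by Analytic Continuation

Let $\mathbb D=\mathbb C\setminus(-\infty,0]$.

**Lemma 1.** *Let $E\ge0$ be defined on an increasing sequence of positive numbers $t_j\to\infty$, and fix $R>1$. Suppose that for every $T\ge2$ and compact $\mathcal K\subset\mathbb D$, the following holds as $Q\to\infty$. Whenever an $R$-peak lies in $[Q,TQ]$, there are $\tau>0$ and a holomorphic $F$ on $\mathbb D$, real on $(0,\infty)$, with*

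$$
F(t_j)=(1+o(1))E(t_j),\quad E(t_j)\ge c\tau\quad(t_j\in[Q,TQ]),
\qquad|F|\le Q^{1+o(1)}\tau\ \text{ on }Q\mathcal K .
$$

*Here $c>0$ does not depend on $Q$. Then $E$ has at most $(\frac1{4\pi^2}+o(1))\log^2n$ $R$-peaks in $(0,n]$.*

*Proof.* Fix a large $L$ and $\theta<\pi$, and put $T=e^L$ and $H(u)=\frac d{du}F(Qe^u)$. By Cauchy's estimate, with a suitable $\mathcal K$, we have $|H|\le Q^{1+o(1)}\tau$ on the rectangle $-L\le\operatorname{Re}u\le2L$, $|\operatorname{Im}u|\le\theta$.

Suppose $m$ peaks lie in $[Q,TQ]$, and let $k=2m$. The mean value theorem gives $\zeta_1<\dots<\zeta_k$ in $[0,L]$ at which $H$ alternates in sign and $|H|\ge c'\tau$. Choose zeros $\xi_l\in(\zeta_l,\zeta_{l+1})$, and define

$$
B(u)=\prod_{l<k}\tanh\frac{\pi(u-\xi_l)}{4\theta},\qquad g(x)=\log\coth\frac{\pi x}{4\theta}.
$$

The function $g$ is decreasing and convex on $(0,\infty)$, with $2\int_0^\infty g=\pi\theta$. On the horizontal sides of the rectangle $|B|=1$. On the vertical sides $|B|\ge e^{-kg(L)}$. The maximum principle for $H/B$, together with the interlacing of the $\zeta_l$ and $\xi_l$, gives

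$$
\sum_{l\ne j}g(|\zeta_l-\zeta_j|)\le\sum_{l<k}g(|\xi_l-\zeta_j|)\le(1+o(1))\log Q+kg(L).
$$

For each $i$, the $k-i$ distances $\zeta_{j+i}-\zeta_j$ sum to at most $iL$. Averaging over $j$ and using convexity, we obtain

$$
k\Big[\frac2k\sum_{i=1}^{k-1}\Big(1-\frac ik\Big)g\Big(\frac{iL}{k-i}\Big)-g(L)\Big]\le(1+o(1))\log Q .
$$

The sum is a Riemann sum of a decreasing integrable function. As $k\to\infty$, the bracket tends to $I/L$, where

$$
I=2\int_0^\infty\frac{g(x)\,dx}{(1+x/L)^3}-Lg(L).
$$

For large $L$ we have $I>0$, and so $m\le(1+o(1))L\log Q/(2I)$. Summing over $Q=e^{jL}\le n$ bounds the total by $(1+o(1))\log^2n/(4I)$. Finally, $I\to\pi\theta$ as $L\to\infty$, and $\theta<\pi$ was arbitrary. ∎

## SI.3 The Sharp Upper Bound

Assume (L). Fix $T\ge2$ and a compact $\mathcal K\subset\mathbb D$ containing $[1,T]$. Constants may now depend on $T$ and $\mathcal K$. All estimates are uniform in $\bar f$ and $\tilde p$.

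### Concentration

For large $Q$ and integers $P\in[Q,TQ]$, put

$$
C_Q=\lambda+Q\Sigma,\qquad v=C_Q^{-1/2}\psi,\qquad\Sigma_0=\mathbb E_p vv^\top,\qquad
\Delta=\sum_{i\le P}(v_iv_i^\top-\Sigma_0).
$$

Then $\|v\|^2\le\ell:=\ell(Q)$ almost surely, and $Q\Sigma_0\preceq I$.

We follow Rudelson's argument [16]. Let $r=\log Q$ and $x=(\mathbb E\|\Delta\|^r)^{1/r}$. Symmetrize, and integrate (T2) on the span of the $v_i$. Since $\|\sum_i(v_iv_i^\top)^2\|\le\ell(T+\|\Delta\|)$, this gives $x\le C\sqrt{\ell\log Q\,(T+x)}$. Therefore

$$
\big(\mathbb E(\|\Delta\|+\ell)^r\big)^{1/r}\le\delta_Q:=C\sqrt{\ell\log Q}\to0 . \tag{S4}
$$

For $t\in Q\mathcal K$, define

$$
J_t=C_Q^{-1}(\lambda+t\Sigma),\qquad A_t=AC_Q^{-1/2}J_t^{-1},
$$

$$
\tau=\tau(Q)=Q\,\mathbb E_p\|AC_Q^{-1}\psi\|^2=\sum_\rho\frac{\mathscr O_{\rho\rho}Q\eta_\rho^2}{(\lambda+Q\eta_\rho)^2}.
$$

The operator $J_t^{-1}$ has norm at most $C$ and commutes with $\Sigma_0$, so $P\,\mathbb E\|A_tv\|^2\le C\tau$. Let $U_t=\tau+\sum_{i\le P}\|A_tv_i\|^2$. Bounding the two parts of $\Delta$ separately gives

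$$
\|A_t\Delta\|_{\rm HS}^2\le CU_t(1+\|\Delta\|). \tag{S5}
$$

Resampling $x_i$ changes $\Delta$ by at most $\ell$ and makes it independent of $x_i$. Hence, for every nonnegative nondecreasing $\varphi$,

$$
\mathbb E[U_t\varphi(\|\Delta\|)]\le C\tau\,\mathbb E\varphi(\|\Delta\|+\ell). \tag{S6}
$$

**Lemma 2.** *Under (L), $V(P)=(1+o(1))\varepsilon^2\tau(P)$.*

*Proof.* Take $Q=P$, so that

$$
AG_P\psi_i=A_Pv_i-A_P\Delta(I+\Delta)^{-1}v_i .
$$

The squared norms of the first terms have expected sum $\tau$. Since $\sum_iv_iv_i^\top\preceq I+\Delta$, the squared norms of the second terms sum to at most $\|A_P\Delta\|_{\rm HS}^2\|(I+\Delta)^{-1}\|$.

Independence gives $\mathbb E\|A_P\Delta\|^2_{\rm HS}\le\ell\tau$. The event $\|\Delta\|\le1/2$ thus contributes at most $2\ell\tau$. On its complement we use $\|(I+\Delta)^{-1}\|\le1+P/\lambda$. By (S4)–(S6), that contribution is at most $CP\tau(2\delta_P)^{\log P}=o(\tau)$. The triangle inequality finishes the proof. ∎

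### Proof of Proposition 1(b)

Lemma 2 gives $E_g(P)\ge c\tau$ throughout $[Q,TQ]$. Let $z=\sum_{i\le P}y_iv_i$ and $Y=\sum_{i\le P}y_i^2$. Then $A\hat w_P=AC_Q^{-1/2}(J_P+\Delta)^{-1}z$. Truncate the Neumann series, keeping $t$ as a separate variable:

$$
h(P,t)=\sum_{k=0}^mA_t(-\Delta J_t^{-1})^kz .
$$

We have $\|A_tz\|^2\le U_tY$ and $\|z\|^2\le(T+\|\Delta\|)Y$. Suppose $2m+2\le\log Q$. By (S4)–(S6) and Hölder's inequality, term $0$ has root mean square norm at most $C\sqrt{Q\tau}$. Term $k\ge1$ has root mean square norm at most $C\sqrt{Q\tau}\,(C\delta_Q)^{k-1}$. Therefore

$$
\mathbb E\|h(P,t)\|^2\le CQ\tau . \tag{S7}
$$

At $t=P$, the remainder is

$$
A\hat w_P-h(P,P)=-A_P\Delta(-J_P^{-1}\Delta)^mC_Q^{1/2}\hat w_P .
$$

Since $\|C_Q^{1/2}\hat w_P\|^2\le CQY$, its root mean square norm is at most $CQ\sqrt\tau\,(C\delta_Q)^m$. Choose the least $m$ with $(C\delta_Q)^m\le Q^{-2}$. Then $m=o(\log Q)$, and the remainder is $o(\sqrt\tau)$.

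Define, without complex conjugation,

$$
\Psi(P,t)=\mathbb E\int(h(P,t)-\bar f)^2\,d\tilde p .
$$

We have shown that $\Psi(P,P)=(1+o(1))E_g(P)$. Counting index patterns as in SI.1 shows that $\Psi$ is a polynomial in $P$ of degree at most $D=2m+2$. Its coefficients are holomorphic in $t\in\mathbb D$ and real for $t>0$.

If $\|\bar f\|^2\ge Q\tau\log Q$, then (S7) gives $E_g(P)=(1+o(1))\|\bar f\|^2$, and no $R$-peak lies in $[Q,TQ]$.

Otherwise $|\Psi(P,t)|\le CQ\tau\log Q$ for integers $P\in[Q,2Q]$ and $t\in Q\mathcal K$. Interpolate at $D+1$ such integers, equally spaced at distance at least $Q/(2D)$. At any point of $Q\mathcal K$, the moduli of the Lagrange weights sum to at most

$$
\sum_{j=0}^D\frac{(CD)^D}{j!\,(D-j)!}\le(C')^D=Q^{o(1)} .
$$

Thus $F(t)=\Psi(t,t)$ is bounded by $Q^{1+o(1)}\tau$ on $Q\mathcal K$. Lemma 1 applies. ∎

## SI.4 Rotation Invariant Kernels

We prove Proposition 2.

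### Fluctuations at the test point

Let $D_k\asymp k^{d-1}$ be the multiplicity of degree $k\ge1$, and $D_0=1$. Let $Z_k$ be the zonal harmonic with $Z_k(x_0)=1$. The addition theorem gives $|Z_k|\le1$ and $\|Z_k\|_p^2=1/D_k$. It also shows that the leverage score is the same at every point:

$$
\ell(P)=\sum_k\frac{D_k\eta_k}{\lambda+P\eta_k}.
$$

This is $O(P^{d/b-1})$ for the first type of spectrum and $O(\log^3P/P)$ for the second. So $\ell(P)\le P^{-\alpha+o(1)}$, and (L) holds.

Take $\bar f=\sum_k\bar a_kZ_k$, with $\sum_k|\bar a_k|\le1$, using only large even $k$. The population solution $w_P=PC_P^{-1}\mathbb E_p[\bar f\psi]$ has residual

$$
e=\bar f-w_P=\sum_k\bar a_k\sigma_kZ_k,\qquad\sigma_k=\frac\lambda{\lambda+P\eta_k}.
$$

Clearly $|e|\le1$. We also have

$$
P\ell(P)^2\|e\|_p^2\le C. \tag{S8}
$$

For the second type this is immediate. For the first, put $k_*=P^{1/b}$. Then $\sigma_k\le\min\{1,C(k/k_*)^b\}$, so $\|e\|_p^2\le\sup_k\sigma_k^2/D_k\le Ck_*^{1-d}$. The left side of (S8) is thus at most $Ck_*^{d+1-b}$.

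Use the notation of SI.3 with $Q=P$ and $\tilde p=\delta_{x_0}$. Let $v_0=v(x_0)$, so that $\|v_0\|^2=\ell$. Here $\tau(P)\le\ell$, so by Lemma 2 the label noise contributes $O(\ell)$ to the mean square error.

Since $\lambda w_P=P\,\mathbb E_p[e\psi]$, the estimator with noiseless labels differs from $w_P$ at $x_0$ by

$$
v_0^\top\xi-v_0^\top\Delta(I+\Delta)^{-1}\xi,\qquad
\xi=\sum_{i\le P}\big(e(x_i)v_i-\mathbb E_p[ev]\big).
$$

Independence gives $\mathbb E(v_0^\top\xi)^2\le\ell$ and $\mathbb E\|\xi\|^2\le P\ell\|e\|_p^2$. By (S4) and Markov's inequality, $\|\Delta\|\le C\sqrt{\ell\log P}$ except with probability $P^{-10}$. On this event, (S8) bounds the mean square of the second term by $C\ell\log P$. The exceptional event is negligible, because the noiseless estimator is bounded by $\sqrt{P/\lambda}$. Hence

$$
\mathbb E\Big(\bar f(x_0)-\hat f_P(x_0)-\sum_k\bar a_k\sigma_k\Big)^2\le C\ell(P)\log P . \tag{S9}
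$$

### Choosing the coefficients

Put $u=\log P$, $s_k=\log(\lambda/\eta_k)$ and $\sigma(x)=1/(1+\exp x)$, so that $\sigma_k=\sigma(u-s_k)$. Apply the residue theorem to $W(w)/(1-\exp(u-w))$ in the strip $|\operatorname{Im}w|\le\pi$. This gives

$$
W(u)=\int_{\mathbb R}\mu(s)\sigma(u-s)\,ds,\qquad
\mu(s)=\frac{W(s-i\pi)-W(s+i\pi)}{2\pi i}.
$$

The density $\mu$ is real and decays exponentially. For any fixed $s_*$, the range $s<s_*$ contributes $O(1/P)$.

We replace each $s\ge s_*$ by a combination of nearby nodes $s_k$. For both spectra, $s_k\to\infty$ along even $k$, and $|s_{k+2}-s_k|=O(s_k^{-2})$. Put $h=s^{-3/2}$ and $m=\lceil s/\sqrt{\log s}\rceil$. If $s_*$ is large, each interval $[s+(2j-1)h,s+2jh]$, $1\le j\le m$, contains a node. Select the one of least even index.

Let $L_k(s)$ be the Lagrange weights for evaluation at $s$ from these nodes, with $L_k(s)=0$ for unused nodes. The $j$th node is within $2jh$ of $s$ and at least $|i-j|h$ from the $i$th. Consequently

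$$
\sum_k|L_k(s)|\le\sum_{j=1}^m2^{m-1}\binom mj\le4^m=\exp(o(s)).
$$

On the complex disk $|w-s|\le1$, the function $\sigma(u-w)$ is holomorphic and bounded by $\exp(s+1-u)$. The interpolation remainder formula and Cauchy's estimate give, for large $s$ and all real $u$,

$$
\Big|\sigma(u-s)-\sum_kL_k(s)\sigma(u-s_k)\Big|
\le\exp(s+1-u)(3mh)^m\le\exp(s+1-u)s^{-m/2}\le\exp(-u).
$$

Set $\bar a_k=c_0\int_{s_*}^\infty\mu(s)L_k(s)\,ds$. These coefficients are summable, and a small $c_0>0$ makes $\sum_k|\bar a_k|\le1$. They satisfy $\sum_k\bar a_k\sigma_k=c_0W(\log P)+O(1/P)$. With (S9), this proves (2).

### Counting the peaks

In any strip $|\operatorname{Im}u|\le\theta\le\pi$, the function (3) is holomorphic, because $\cosh(u/4)$ has positive real part. It satisfies

$$
|W(u)|\le C\exp\big(-(\beta-2\omega\theta)|\operatorname{Re}u|\big). \tag{S10}
$$

Suppose that, for some $0<\beta<\beta'\le1/2$,

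$$
\sqrt{E_g(P)}=c_0|W(\log P)|+O(P^{-\beta'}). \tag{S11}
$$

Let $P_j=\lfloor\exp\sqrt{j\pi/(2\omega)}\rfloor$. These integers eventually increase strictly, and $P_{j+1}/P_j\to1$. Rounding changes $W$ by $O(1/P_j)$. Thus $E_g(P_j)\asymp P_j^{-2\beta}$ for large odd $j$, while $E_g(P_j)=O(P_j^{-2\beta'})$ for even $j$.

All but finitely many odd $j$ give peaks, of relative height at least $cP_j^{2(\beta'-\beta)}$. Therefore

$$
\mathcal N_R(n)\ge(\omega/\pi-o(1))\log^2n . \tag{S12}
$$

By (2) and (S10), we may choose any $2\pi\omega<\beta<\beta'<\alpha/2$. This proves Proposition 2, and hence Proposition 1(c). ∎

## SI.5 Orthogonal Features and Replica Curves

We prove Proposition 3. Since $c<1/(2\pi^2)$, we can choose $\omega>\pi c$, $\theta\in(\pi/2,\pi)$, $b\in(1,2)$ and $\beta$ with

$$
2\omega\theta<\beta<\frac1{2b}.
$$

Let $W$ be given by (3).

### The true curve

By (S10) in a slightly wider strip and Cauchy's estimate, $\widetilde W=W+W'$ decays exponentially in $|\operatorname{Im}u|\le\theta$. Let $\Gamma$ consist of the rays $\arg w=\pm\theta$, oriented upward, and put

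$$
\mu(s)=\frac{e^{-s}}{2\pi i}\int_\Gamma\widetilde W(\log w)\exp(we^{-s})\,dw .
$$

This function is real. For some $\delta_0>0$,

$$
|\mu(s)|\le C\int_{\mathbb R}e^{-\delta_0|u|}e^{u-s}\exp(-|\cos\theta|e^{u-s})\,du,
$$

so $\mu$ is bounded and integrable. For $z>0$, Fubini's theorem and Cauchy's formula give

$$
\int\mu(s)\exp(-ze^{-s})\,ds
=\frac1{2\pi i}\int_\Gamma\frac{\widetilde W(\log w)}{z-w}\,dw
=\frac d{dz}\big[zW(\log z)\big].
$$

Integrating from $0$, with $h(y)=(1-e^{-y})/y$, we get

$$
W(\log z)=\int\mu(s)h(ze^{-s})\,ds . \tag{S13}
$$

Define $s_i$ by $e^{-s_i}=-\log(1-p_i)$. Then $0<s_{i+1}-s_i=O(1/i)=O(e^{-s_i/b})$. Choose

$$
u_i=c_0\,p_ie^{s_i}\int_{s_i}^{s_{i+1}}\mu(s)\,ds .
$$

We have $|u_i|\le C/i$, and $\sum_i|u_i|\le1$ for small $c_0$. Since $\lambda\le1$, assumption (1) holds.

If input $i$ occurs $N_i$ times, its prediction is the sum of its labels divided by $1+N_i$. Taking the binomial mean of $1/(1+N_i)$ gives (5). With $z=P+1$, that expression equals

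$$
c_0\sum_ih(ze^{-s_i})\int_{s_i}^{s_{i+1}}\mu(s)\,ds .
$$

Compare this with (S13). The range $s<s_1$ contributes $O(1/P)$. Since $|yh'(y)|\le C\min\{y,1/y\}$, the remaining error is at most

$$
C\int_{s_1}^\infty e^{-s/b}e^{-|s-\log z|}\,ds=O(P^{-1/b}).
$$

The signed bias is therefore $c_0W(\log P)+O(P^{-1/b})$.

Label noise contributes variance $\varepsilon^2\sum_iu_i^2\,\mathbb E[N_i/(1+N_i)^2]$. Deleting one occurrence of $i$ changes the noiseless prediction at $0$ by $u_i/(N_i(1+N_i))$. The Efron–Stein inequality thus bounds the total variance by

$$
(1+\varepsilon^2)\sum_iu_i^2\,\mathbb E\frac{N_i}{(1+N_i)^2}
\le C\sum_ii^{-2}\min\Big\{Pp_i,\frac1{Pp_i}\Big\}=O(P^{-1/b}).
$$

So (S11) holds with $\beta'=1/(2b)$, and (S12) gives the claimed number of peaks.

### Every replica curve has fewer peaks

In this paragraph and the next, all parameters are those of the replica curve. Put $t=P/\kappa$. The equation for $\kappa$ gives

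$$
\lambda\le\kappa\le\lambda+\sum_\rho\eta_\rho,\qquad1-\gamma\ge\frac\lambda\kappa,\qquad
P=\lambda t+\sum_\rho\frac{t\eta_\rho}{1+t\eta_\rho}.
$$

Hence $t\asymp P$, and $t$ increases with $P$. It follows that $E_{\rm rep}(P)\asymp F(t)$, where

$$
F(t)=\int(\bar f-f_t)^2d\tilde p+\Theta(t),\qquad
f_t=\sum_\rho\frac{t\eta_\rho\bar a_\rho\phi_\rho}{1+t\eta_\rho},\qquad
\Theta(t)=\sum_\rho\frac{\mathscr O_{\rho\rho}t\eta_\rho^2}{(1+t\eta_\rho)^2}.
$$

These functions are holomorphic on $\mathbb D$. If $\Theta$ vanishes identically, $F$ is constant. Otherwise let $\tau=\Theta(Q)$. On $[Q,TQ]$ we have $F\ge c\tau$. On $Q\mathcal K$ we have $|\Theta|\le C\tau$, and the triangle and Cauchy–Schwarz inequalities give $\|f_t\|^2\le CQ\tau$. As in SI.3, either $\|\bar f\|^2\ge Q\tau\log Q$ and the interval contains no $2$-peak, or $|F|\le CQ\tau\log Q$ on $Q\mathcal K$. By Lemma 1, $F(t(P))$ has at most $(\frac1{4\pi^2}+o(1))\log^2n$ $2$-peaks for $P\le n$.

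Now fix $0<\delta<\beta'-\beta$. If $E_g$ and $E_{\rm rep}$ were eventually within a factor $P^\delta$, all but finitely many of the peaks counted in (S12) would be $2$-peaks of $F(t(P))$. This contradicts $\omega/\pi>1/(4\pi^2)$. ∎

## SI.6 Bounded Shifts and Noiseless Labels

### Proof of Proposition 4

Let $e=\hat f_P-\bar f$. Adding an example at $x$, with noise $\epsilon$, changes the estimator by $(\epsilon-e(x))g_x$, where

$$
g_x=G_{P+1}\psi(x)=\frac{G_P\psi(x)}{1+\psi(x)^\top G_P\psi(x)}.
$$

Therefore

$$
E_g(P+1)-E_g(P)=-2\,\mathbb E[e(x)\langle e,g_x\rangle_{\tilde p}]
+\mathbb E[e(x)^2\|g_x\|_{\tilde p}^2]+\frac{V(P+1)}{P+1}.
$$

Let $\theta=\|\Sigma^{1/2}G_P\Sigma^{1/2}\|$. Given the first $P$ examples,

$$
\mathbb E_x\langle e,g_x\rangle_{\tilde p}^2\le\chi\theta^2\|e\|_{\tilde p}^2,\qquad
\|g_x\|_{\tilde p}^2\le\chi\theta/\lambda,\qquad
\|e\|_p^2\le\chi\|e\|_{\tilde p}^2 .
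$$

The first two terms are thus bounded in modulus by $C\,\mathbb E[\theta\|e\|_{\tilde p}^2]$.

By (S4), $\theta\le2/P$ outside an event of superpolynomially small probability. That event is negligible by (S1), since $\theta\le1/\lambda$ and $\|e\|_{\tilde p}^2$ has mean $O(P)$ given the inputs. We obtain

$$
|E_g(P+1)-E_g(P)|\le\frac CP\big(E_g(P)+E_g(P+1)\big).
$$

For large $P$, each rise by a factor $R$ therefore takes a fixed positive length in $\log P$. This proves the upper bound.

For sharpness, take $\bar f=0$ and uniform $p=\tilde p$ on the circle. For a large integer $M$, give the frequencies $M^j\le|k|<M^{j+1}$ the eigenvalue $cM^{-2j}$, with $c$ small enough that $K(x,x)\le1$. Then $\ell(P)=O(P^{-1/2})$. Lemma 2 gives

$$
E_g(P)=(1+o(1))\varepsilon^2\sum_j\frac{m_jP}{(t_j+P)^2},\qquad
m_j=2(M-1)M^j,\quad t_j=\lambda M^{2j}/c .
$$

The sum is at least $m_j/(4t_j)$ at $P=t_j$. At $P=t_j/\sqrt M$ it is at most $CM^{-1/2}m_j/t_j$, with $C$ absolute. Since $m_j/t_j$ decreases, a large enough $M$ gives an $R$-peak at $\lfloor t_j\rfloor$ for every large $j$. ∎

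### Proof of Proposition 5

Use inputs $1,\dots,M+1$. Train uniformly on the first $M$ and test on the last. With $c=2(1+\lambda)$, set

$$
K(i,i)=1,\qquad K(i,j)=c\zeta^{|i-j|}\quad(i\ne j),
$$

$$
\bar f(i)=\zeta^i\quad(i\le M),\qquad\bar f(M+1)=2\zeta^{M+1}.
$$

For small $\zeta>0$, the kernel is positive definite by diagonal dominance, and $|\bar f|\le1$.

Let the distinct sampled inputs be $i_1<\dots<i_r$, with multiplicities $N_j$. Write $\hat f_P=\sum_j\zeta^{i_j}b_jK(\cdot,i_j)$ and $d_j=1+\lambda/N_j$. The regression equations are

$$
d_jb_j+c\sum_{l<j}b_l+c\sum_{l>j}\zeta^{2(i_l-i_j)}b_l=1 .
$$

As $\zeta\to0$, this system becomes triangular and invertible. Its solution satisfies $1-c\sum_jb_j=\prod_j(1-c/d_j)$. Since $\hat f_P(M+1)=c\zeta^{M+1}\sum_jb_j$,

$$
\zeta^{-2(M+1)}E_g(P)\longrightarrow\mathbb E\Big(1+\prod_j(1-c/d_j)\Big)^2 .
$$

If all inputs are distinct, the product is $(-1)^P$. For $P\le n$, a repetition has probability at most $n^2/M$, and the product always has modulus at most $(1+2\lambda)^n$. As $M\to\infty$, the limit above therefore tends to $4$ for even $P$ and to $0$ for odd $P$. Choosing $M$ large and then $\zeta$ small makes every even $P<n$ an $R$-peak. ∎
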